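# Limiting Feedback Gains in Stochastic MPC with Discounted Probabilistic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—Feedback gains for stochastic Model Predictive Control (MPC) with a discounted chance constraint can be generated from coupled Riccati equations that put weight $\mu$ on an undiscounted cost and weight $1-\mu$ on the discounted constraint function. This paper determines their limit as $\mu\to0$ for controllable, left-invertible systems with an observable cost. The limit exists and is independent of the cost weights. It equals the discounted minimum variance gain if and only if that gain has no closed loop pole outside the closed unit disc. Each such pole is replaced by a pole on the unit circle, and if there are any, the average cost grows like $1/\mu$. For single-input systems, the new poles solve the Bethe equations of an XXZ spin chain whose anisotropy is set by the discount factor. For these systems we also determine the loss in the constraint function along the input direction to within a factor of ten, uniformly in the dimension and the discount factor. As a consequence, there are plants for which putting almost all the weight on the constraint is worse for feasibility, by an arbitrarily large factor, than putting none on it.

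**Index Terms**—Model predictive control, chance constraints, discounting, cheap control, asymptotic root locus, Bethe equations.

## I. Introduction

Chance constraints that discount future violation probabilities allow recursively feasible MPC laws to be designed for systems with unbounded disturbances [1], [2]. The constraint levels that such a controller can accept depend on the feedback gain used in its predictions. Yan, Goulart and Cannon [1] therefore compute a family of gains, indexed by a weight $\mu\in(0,1]$. The value $\mu=1$ gives the LQ-optimal gain, and small values are intended to favour the constraint. The value $\mu=0$ is excluded because its gain need not be stabilising. Instead, [1] recommends starting close to zero, and its example uses $\mu=10^{-15}$. We ask what gain this produces, particularly when the gain for $\mu=0$ is unstable.

Without discounting, the answer is the classical asymptotic root locus [3], [4]. As control becomes cheap, the closed loop poles of a square system approach the origin, the stable zeros and the reciprocals of the unstable zeros. A single discount factor only rescales this picture, although the resulting gain may be unstable [5]. Stabilising substitutes for such gains are designed in [6].

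The equations of [1] combine a discounted and an undiscounted objective, so they cannot be rescaled into a standard Riccati equation. They describe a consistent plan in the sense of Strotz [7]. For time-inconsistent LQ problems in continuous time, equilibria are constructed on finite horizons in [8] and, for open loop stable systems, on an infinite horizon in [9]. Cheap control limits have also been studied in LQ differential games, for example in [10]. We know of no earlier asymptotic root locus for a time-inconsistent regulator.

This paper provides one for the equations of [1], under the assumptions of that paper together with left invertibility. The contributions are as follows.

- For any number of inputs, the gains converge as $\mu\to0$. Poles of the discounted minimum variance loop in the closed unit disc are retained, and the others are replaced by poles on the unit circle. For a square system with discount factor $\gamma$, one pole is replaced for each zero in the annulus $1<|z|<1/\gamma$.
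- For one input, we characterise the new poles exactly and show that they solve the Bethe equations of an inhomogeneous XXZ chain.
- For one input, we estimate the loss in the constraint function along the input direction, up to universal constants. It can be exponentially large in the number of replaced poles. This yields plants for which small weights raise the lowest feasible constraint level by an arbitrary factor over that of the LQ-optimal gain, contrary to the monotonicity asserted in [1, Lemma 6].

Section II states the problem and Section III identifies the limit. Sections IV and V treat the poles and the loss of feasibility for single-input systems. Section VI gives an example and Section VII concludes. The longer proofs are in the Appendix.

*Notation:* The conjugate transpose is $(\cdot)^*$, the spectral radius is $\rho(\cdot)$, and $\|x\|_P^2=x^*Px$. A matrix is Schur if its spectral radius is less than one. Eigenvalues and zeros are counted with multiplicity. A bar over a scalar denotes complex conjugation.

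## II. Problem Description

The system and the constraint are
$$x_{k+1}=Ax_k+Bu_k+\omega_k,\qquad \sum_{k=0}^\infty\gamma^k\,\mathbb P\{\|Cx_k\|\ge1\}\le e. \tag{1}$$
Here $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $\gamma\in(0,1)$, and the $\omega_k$ are i.i.d. with zero mean and covariance $\Omega\succ0$. The stage cost is $\|x\|_Q^2+\|u\|_R^2$, with $Q\succeq0$ and $R\succ0$.

**Assumption 1.** The pair $(A,B)$ is controllable, and the pair $(A,Q^{1/2})$ is observable.

**Assumption 2.** The system is left invertible, that is, $C(zI-A)^{-1}B$ has rank $m$ for some $z$.

Assumption 1 is that of [1]. For $m=1$, Assumption 2 only requires a nonzero transfer function.

### A. The gain equations

For $\mu\in(0,1]$, the gain of [1, Section IV] is defined through matrices $\bar P,\hat P\succeq0$ satisfying
$$L=-(\mu R+B^\top\Sigma B)^{-1}B^\top\Sigma A,\qquad \Sigma=\gamma(1-\mu)\bar P+\mu\hat P, \tag{2a}$$
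$$\bar P=C^\top C+\gamma\Phi^\top\bar P\Phi, \tag{2b}$$
$$\hat P=Q+L^\top RL+\Phi^\top\hat P\Phi, \tag{2c}$$
where $\Phi=A+BL$.

**Lemma 1.** Under Assumption 1, equations (2) have a solution for each $\mu\in(0,1]$. Every solution has $\Phi$ Schur, and $(1-\mu)\bar P+\mu\hat P$ is bounded uniformly over all $\mu$ and all solutions.

We write $L(\mu),\bar P(\mu),\hat P(\mu)$ for an arbitrary choice of solution. Our results therefore do not depend on how (2) is solved.

The feedback $u=L(\mu)x$ has long-run average cost $\operatorname{tr}(\Omega\hat P(\mu))$. With this gain, the initial MPC optimisation in [1] requires that $e$ be at least the sum of
$$e_{\min}(\mu):=\frac{\gamma}{1-\gamma}\operatorname{tr}\big(\Omega\bar P(\mu)\big) \tag{3}$$
and a nonnegative quadratic form in the state and the decision variables. For every prediction horizon, the set of feasible initial states is thus nonempty exactly when $e\ge e_{\min}(\mu)$.

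### B. The discounted minimum variance gain

The case $\mu=0$ is a singular LQ problem, for which the following is classical [4]. A short proof is included in the Appendix.

**Lemma 2.** Under Assumptions 1 and 2, there are $P_0\succeq0$ and $L_0$ such that, with $\Phi_0=A+BL_0$,
$$P_0=C^\top C+\gamma\Phi_0^\top P_0\Phi_0,\qquad B^\top P_0\Phi_0=0, \tag{4}$$
$\Gamma_0:=\gamma B^\top P_0B\succ0$, and $\rho(\Phi_0)\le\gamma^{-1/2}$.

We fix any pair with these properties. Subtracting (4) from (2b) gives
$$\bar P-P_0=(L-L_0)^\top\Gamma_0(L-L_0)+\gamma\Phi^\top(\bar P-P_0)\Phi, \tag{5}$$
so $\bar P(\mu)\succeq P_0$.

Let $\zeta_1,\dots,\zeta_p$ be the eigenvalues of $\Phi_0$ of modulus greater than one, and put
$$\kappa:=\prod_{k=1}^p|\zeta_k|. \tag{6}$$
Let $\mathcal V$ be the invariant subspace of $\Phi_0$ belonging to its other $n-p$ eigenvalues.

For a square system, the classical root locus applied to $(\sqrt\gamma A,\sqrt\gamma B)$ identifies the nonzero eigenvalues of $\Phi_0$. They are the invariant zeros $z$ with $0<|z|\le\gamma^{-1/2}$, together with $1/(\gamma z)$ for each zero of larger modulus. In this case $p$ is the number of zeros in $1<|z|<1/\gamma$.

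## III. The Limiting Feedback Gain

We derive equations satisfied by every accumulation point as $\mu\to0$, reduce them to dimension $p$, and show that the reduced equations have only one solution. In the proofs of Theorems 6, 7 and 9 and of the supporting lemmas, input coordinates are chosen so that $\Gamma_0=I$.

For $\mu\le1/2$, the matrices $\bar P(\mu)$ and $\mu\hat P(\mu)$ are bounded by Lemma 1. The gain is bounded too, since $\mu R+B^\top\Sigma B\succeq\Gamma_0/2$. Let $(L,\bar P,X)$ be an accumulation point of $(L(\mu),\bar P(\mu),\mu\hat P(\mu))$, and set
$$F=\Phi_0,\qquad G=L-L_0,\qquad Z=\bar P-P_0,\qquad \Pi=X+\gamma Z.$$
Then $X,Z\succeq0$ and $\rho(\Phi)\le1$. Equation (2a) reads $\mu RL+B^\top\Sigma\Phi=0$, and (4) gives $\gamma B^\top P_0\Phi=G$. Passing to the limit in (2) and (5) therefore yields
$$\Phi=F+BG,\qquad X=\Phi^\top X\Phi,\qquad Z=G^\top G+\gamma\Phi^\top Z\Phi, \tag{7a}$$
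$$G+B^\top\Pi\Phi=0. \tag{7b}$$
These equations imply
$$F=(I+BB^\top\Pi)\Phi,\qquad X+Z=G^\top G+\Phi^\top\Pi\Phi=F^\top\Pi\Phi. \tag{8}$$

**Lemma 3.** At every accumulation point, $\ker X=\ker Z=\mathcal V$ and $G$ vanishes on $\mathcal V$.

Equations (7) thus pass to the quotient $\mathbb R^n/\mathcal V$, where we call them the *reduced equations* and keep the same symbols. On the quotient, $(F,B)$ is controllable, $F$ has eigenvalues $\zeta_1,\dots,\zeta_p$, and $X,Z\succ0$. In particular, $\Phi$ is unitary for the inner product defined by $X$.

The next identity adapts the return difference equality of LQ theory [3] to two discount factors.

**Lemma 4.** Suppose that (7a) holds with $X\succ0$. Put $\Gamma=I+B^\top\Pi B$ and $T=G+B^\top\Pi\Phi$. For $|z|<1$, $v\in\mathbb C^m$ and $x=(I-z\Phi)^{-1}Bv$,
$$\|v\|_\Gamma^2+2\operatorname{Re}(z\,v^*Tx)=(1-|z|^2)\|x\|_X^2+(\gamma-|z|^2)\|x\|_Z^2+\|v+zGx\|^2. \tag{9}$$

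*Proof:* We have $x=z\Phi x+Bv$ and $\Phi^\top\Pi\Phi=X+Z-G^\top G$. Hence
$$\|x\|_\Pi^2=|z|^2\big(\|x\|_{X+Z}^2-\|Gx\|^2\big)+2\operatorname{Re}\big(z\,v^*(T-G)x\big)+\|v\|_\Gamma^2-\|v\|^2,$$
which rearranges to (9). ∎

When (7b) holds, $T=0$. We use (9) on the circle $|z|=\gamma$ to prove the following lemma, and on the circle $|z|=\sqrt\gamma$ to locate the poles in Section IV.

**Lemma 5.** If $(F,B)$ is controllable, then (7) has at most one solution $(G,X,Z)$ with $X,Z\succ0$.

**Theorem 6.** Under Assumptions 1 and 2, the limits
$$L_\star=\lim_{\mu\to0}L(\mu),\qquad \bar P_\star=\lim_{\mu\to0}\bar P(\mu),\qquad X_\star=\lim_{\mu\to0}\mu\hat P(\mu)$$
exist and depend only on $(A,B,C,\gamma)$. They have the following properties.

(a) The matrices $X_\star$ and $\bar P_\star-P_0$ are positive semidefinite, with rank $p$ and kernel $\mathcal V$. The gains $L_\star$ and $L_0$ agree on $\mathcal V$, and they are equal if and only if $p=0$.

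(b) The spectrum of $A+BL_\star$ consists of the $n-p$ eigenvalues of $\Phi_0$ in the closed unit disc and $p$ further eigenvalues $\theta_1,\dots,\theta_p$ of modulus one.

(c) $\det\big(B^\top(X_\star+\gamma\bar P_\star)B\big)=\kappa\det\Gamma_0$.

(d) If $p\ge1$ and $\Phi_0$ has no eigenvalue of modulus one, then $\big(1-\rho(A+BL(\mu))\big)/\mu$ lies between two positive constants for all small $\mu$.

*Proof:* By Lemmas 3 and 5, the bounded family $(L(\mu),\bar P(\mu),\mu\hat P(\mu))$ has a single accumulation point, so it converges. The reduced equations do not involve $Q$ or $R$. Parts (a) and (b) follow from Lemma 3 and the fact that the reduced $\Phi$ is unitary for $X$.

On the quotient, (8) gives $\det F=\det\Gamma\,\det\Phi$. Since $\Gamma\succ0$ and $|\det\Phi|=1$, we obtain $\det\Gamma=\kappa$, which is (c).

For (d), let $v_\mu$ be a unit eigenvector of $A+BL(\mu)$ for an eigenvalue $\theta_\mu$ of largest modulus. By (2c),
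$$\frac{1-|\theta_\mu|^2}{\mu}=\frac{v_\mu^*\big(Q+L(\mu)^\top RL(\mu)\big)v_\mu}{v_\mu^*\big(\mu\hat P(\mu)\big)v_\mu}. \tag{10}$$
Any accumulation point $v$ of $v_\mu$ is an eigenvector of $A+BL_\star$ with an eigenvalue of modulus one. The limiting numerator is positive by observability. The hypothesis on $\Phi_0$ excludes $v$ from the complexification of $\mathcal V$, so the limiting denominator is positive by (a). Compactness gives (d). ∎

Thus, whenever $p\ge1$, the average cost of the gain $L(\mu)$ diverges like $\operatorname{tr}(\Omega X_\star)/\mu$. Meanwhile $e_{\min}(\mu)$ converges to a value strictly above $\frac{\gamma}{1-\gamma}\operatorname{tr}(\Omega P_0)$.

## IV. Limiting Poles and the Bethe Equations

This section locates $\theta_1,\dots,\theta_p$ when $m=1$. For any $p$ distinct points $\theta_j$ of the unit circle, define
$$f(s)=\prod_{k=1}^p\frac{(s-\zeta_k)(1-\gamma\bar\zeta_ks)}{(s-\theta_k)(1-\gamma\bar\theta_ks)},\qquad \nu_j=\lim_{s\to\theta_j}(1-\bar\theta_js)f(s). \tag{11}$$
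We also introduce $\eta>0$, real $\lambda_j$ and complex $\xi_k$ by
$$\gamma=\mathrm e^{-2\eta},\qquad \theta_j=\mathrm e^{2i\lambda_j},\qquad \zeta_k=\mathrm e^{\eta+2i\xi_k},\qquad \xi_{p+k}=\bar\xi_k .$$

**Theorem 7.** Let Assumptions 1 and 2 hold, with $m=1$ and $p\ge1$. The poles $\theta_1,\dots,\theta_p$ of Theorem 6 are distinct. Among conjugation-invariant sets of $p$ distinct points of the unit circle, they form the only one for which every $\nu_j$ is real and positive. In particular, for $j=1,\dots,p$,
$$\prod_{k=1}^{2p}\frac{\sin(\lambda_j-\xi_k+i\eta/2)}{\sin(\lambda_j-\xi_k-i\eta/2)}=\prod_{l\ne j}\frac{\sin(\lambda_j-\lambda_l+i\eta)}{\sin(\lambda_j-\lambda_l-i\eta)}. \tag{12}$$

*Proof:* We work with the reduced equations. The matrix $\Phi$ is unitary for $X$, and $(\Phi,B)$ is controllable with one input. Hence the $\theta_j$ are distinct, and $B=\sum_jb_j$ with nonzero, $X$-orthogonal eigenvectors $b_j$.

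On the circle $|s|=\gamma^{-1/2}$ we have $\gamma s=1/\bar s$, and so
$$f(s)=\left|\frac{\det(sI-F)}{\det(sI-\Phi)}\right|^2=\big|1+G(sI-\Phi)^{-1}B\big|^2 .$$
Apply (9) with $v=1$, $z=1/s$ and $\Gamma=\kappa$. This gives
$$f(s)=\kappa-\sum_j\|b_j\|_X^2\,\frac{1-\gamma}{|1-\theta_j/s|^2},\qquad |s|=\gamma^{-1/2}. \tag{13}$$
On this circle $|1-\theta_j/s|^2=(1-\theta_j/s)(1-\gamma\bar\theta_js)$. Expanding in partial fractions, we obtain the identity of rational functions
$$f(s)=\kappa+\sum_j\nu_j\left[\frac1{1-\bar\theta_js}-\frac1{1-\gamma\bar\theta_js}\right], \tag{14}$$
with $\nu_j=\|b_j\|_X^2>0$.

Conversely, take a conjugation-invariant set with all $\nu_j>0$. Both $f$ and the sum in (14) are real on $|s|=\gamma^{-1/2}$. Their difference has no pole at any $\theta_j$, and by reflection in that circle it has none at $\theta_j/\gamma$. It is bounded at infinity, and is therefore constant.

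Choose the real gain $G$ that gives $\Phi=F+BG$ the eigenvalues $\theta_j$, and decompose $B=\sum_jb_j$ into eigenvectors. Define $X\succ0$ by $b_j^*Xb_l=\nu_j\delta_{jl}$. This matrix is real, because conjugate points have conjugate $b_j$ and equal $\nu_j$, and it satisfies $X=\Phi^\top X\Phi$. Define $Z\succeq0$ by (7a). Its kernel is $\Phi$-invariant and contained in $\ker G$. Since $\Phi$ and $F$ have no common eigenvalue, $Z\succ0$.

For $v=1$ and $|z|=\sqrt\gamma$, the right side of (9) is the constant difference found above. The nonconstant Fourier coefficients of the left side must vanish, so $T\Phi^kB=0$ for all $k\ge0$. Controllability gives $T=0$, and Lemma 5 shows that the set is that of Theorem 6.

Finally, factoring (11) gives
$$f(\mathrm e^{2i\lambda})=c\,\frac{\prod_{k=1}^{2p}\sin(\lambda-\xi_k+i\eta/2)}{\prod_{l=1}^p\sin(\lambda-\lambda_l)\sin(\lambda-\lambda_l+i\eta)} .$$
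The constant $c$ is positive, since both $f$ and the quotient are nonnegative on $\operatorname{Im}\lambda=-\eta/2$. Hence
$$\nu_j=-\frac{2c}{\sinh\eta}\,\frac{\prod_k\sin(\lambda_j-\xi_k+i\eta/2)}{\prod_{l\ne j}\sin(\lambda_j-\lambda_l)\sin(\lambda_j-\lambda_l+i\eta)} .$$
Equating this nonzero number with its conjugate gives (12). ∎

**Remark 8.** Equations (12) are the Bethe equations of a periodic XXZ chain with $2p$ sites, $p$ reversed spins, inhomogeneities $\xi_k$ and anisotropy
$$\cosh\eta=\tfrac12\big(\gamma^{1/2}+\gamma^{-1/2}\big).$$
If every $\zeta_k$ equals $\gamma^{-1/2}$, we may take all $\xi_k=0$. This gives the homogeneous antiferromagnetic chain of [11], [12], in the form of [13, eq. (0.6)].

## V. Loss of Feasibility

For $m=1$, we measure the distance from the discounted minimum variance by
$$\Lambda:=\frac{B^\top\bar P_\star B}{B^\top P_0B}.$$
For disturbances entering along $B$, this is the factor by which the limit of (3) exceeds the level corresponding to $P_0$. Theorem 6 gives $1<\Lambda<\kappa$ when $p\ge1$. The next result determines its size without solving (12).

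Write $\zeta_k=\mathrm e^{a_k+i\alpha_k}$ with $0<a_k\le\eta$, and define
$$g(t)=-2\sum_{k=1}^p\sum_{\ell=1}^\infty\frac{\sinh(\ell a_k)}{\ell\cosh(\ell\eta)}\cos\big(\ell(t-\alpha_k)\big),\qquad \mathcal I=\frac1{2\pi}\int_0^{2\pi}\mathrm e^{g(t)}\,dt. \tag{15}$$
The series converges except at the points $t=\alpha_k$ (mod $2\pi$) for which $a_k=\eta$.

**Theorem 9.** Under Assumptions 1 and 2, with $m=1$ and $p\ge1$,
$$\tfrac12\,\mathcal I\le\Lambda\le5\,\mathcal I .$$

Suppose, for example, that every $\zeta_k$ equals a fixed $\zeta\in(1,\gamma^{-1/2})$. Then $g=pg_1$, where $g_1$ is continuous, nonconstant, independent of $p$ and of mean zero. Consequently
$$\lim_{p\to\infty}\frac1p\log\Lambda=\max_t g_1(t)>0. \tag{16}$$
This exponential loss is not forced by the requirement of stability, as the following comparison with the LQ-optimal gain shows.

**Theorem 10.** For every $\gamma\in(0,1)$ and $M>1$, there is a single-input, single-output system satisfying Assumptions 1 and 2, with $Q,R,\Omega\succ0$, such that
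$$e_{\min}(\mu)>M\,e_{\min}(1)\quad\text{for all sufficiently small }\mu>0 .$$

*Proof:* Fix $\zeta\in(1,\gamma^{-1/2})$. Choose $p$ so that $\mathcal I>4M$ when all $\zeta_k=\zeta$.

There is a real polynomial $d$, with $d(0)=1$ and no zeros in $|z|\le1$, such that
$$\big|(1-\zeta z)^p/d(z)\big|^2\le2\quad\text{on }|z|=\sqrt\gamma. \tag{17}$$
To construct it, approximate $p\log(1-\zeta z)$ on $|z|\le\sqrt\gamma$ by a Taylor polynomial $q$. Then approximate the zero-free entire function $\mathrm e^{q}$ on $|z|\le1$ by a Taylor polynomial $d$.

Take $n>\max\{p,\deg d\}$, and let $(A,B,C)$ be the controllable canonical realisation of order $n$ of
$$\frac{z^{n-1-p}(z-\zeta)^p}{z^nd(1/z)} .$$
Then $A$ is Schur and $CB=1$. The gain $L_0=-CA$ gives $C\Phi_0=0$ and $\det(zI-\Phi_0)=z^{n-p}(z-\zeta)^p$. Together with $P_0=C^\top C$, it therefore has the properties in Lemma 2. By Theorem 9, $B^\top\bar P_\star B>2M$ for all $Q,R\succ0$.

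Let $Y=\sum_k\gamma^k(A^k)^\top C^\top CA^k$. Since $\sum_kCA^kB\,z^k=(1-\zeta z)^p/d(z)$, Parseval's identity and (17) give $B^\top YB\le2$.

Set $Q=\tau I$, $R=1$ and $\Omega=BB^\top+\tau I$. Comparison with the zero input shows that $\hat P(1)=O(\tau)$, so $L(1)\to0$ and $\bar P(1)\to Y$ as $\tau\to0$. The matrix $\bar P_\star$ does not depend on $\tau$. Thus $\operatorname{tr}(\Omega\bar P_\star)>M\operatorname{tr}(\Omega\bar P(1))$ for some $\tau>0$, and the claim follows from Theorem 6. ∎

For these plants and any $e\in[e_{\min}(1),Me_{\min}(1)]$, the MPC optimisation has feasible initial states with the LQ-optimal gain, and none with the gain of any sufficiently small weight.

**Remark 11.** Theorem 10 contradicts the assertion in [1, Lemma 6] that $\bar P(\mu)$ is nondecreasing in $\mu$. The proof there treats $(1-\mu)\bar P+\mu\hat P$ as the optimal value matrix of the weighted problem. However, (2) only says that $Lx$ is the best current input when all later inputs use $L$. This does not imply optimality, because the relative weight of the two objectives at stage $k$ contains the factor $\gamma^k$. The binary searches over $\mu$ in [1] therefore require monotonicity to be checked for the plant at hand.

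## VI. Numerical Example

In the coupled-tank example of [1], both $B$ and $C$ are invertible. Hence $\Phi_0=0$ and $p=0$, and the effects described here do not occur. They do occur for the double integrator
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}-1&1\end{bmatrix},$$
with $\gamma=1/4$, $Q=\operatorname{diag}(1,12)$, $R=36$ and $\Omega=I$. All the matrices below are exact and can be checked by substitution.

The plant has a zero at $2$. We have $P_0=C^\top C$ and $L_0=[1\;\;0]$, so $p=1$ and $\zeta_1=2$. The solution of (7) gives
$$L_\star=\begin{bmatrix}0&-1\end{bmatrix},\qquad \bar P_\star=\frac13\begin{bmatrix}4&-2\\-2&4\end{bmatrix},\qquad X_\star=\frac16\begin{bmatrix}1&1\\1&1\end{bmatrix}.$$
At $\mu=1$, equations (2) give
$$L(1)=-\begin{bmatrix}\tfrac19&\tfrac23\end{bmatrix},\qquad \bar P(1)=\frac1{64}\begin{bmatrix}89&-45\\-45&81\end{bmatrix},\qquad \hat P(1)=\begin{bmatrix}6&9\\9&45\end{bmatrix}.$$

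Table I compares the two ends of the family. The asymptotic form of the slow pole follows from (10).

| | Closed loop poles | $e_{\min}$ | Average cost |
|---|---|---|---|
| $\mu=1$ | $2/3,\ 2/3$ | $85/96\approx0.885$ | $51$ |
| $\mu\to0$ | $o(1),\ 1-3\mu+o(\mu)$ | $\to8/9\approx0.889$ | $\sim1/(3\mu)$ |

*Table I. The two ends of the gain family.*

The level corresponding to $P_0$ is $2/3$, and small weights do not approach it. They are also worse than $\mu=1$ for both the constraint and the cost.

## VII. Conclusion

For left-invertible systems satisfying the assumptions of [1], we have identified the limit of the gains of [1] as the weight on the cost vanishes. The spectrum of the discounted minimum variance loop decides the outcome, and it can be checked before any gains are generated. If it lies in the closed unit disc, small weights recover the minimum variance gain. Otherwise the stability margin tends to zero, the average cost diverges, and a gap remains in the feasible constraint level.

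The characterisation of the poles by Bethe equations and the estimate of the loss are proved for one input only. Systems that are not left invertible are not covered, since their minimum variance gain is not unique.

## Appendix

### A. Proof of Lemma 1

We use Brouwer's theorem with an a priori bound, as is done for a different equilibrium equation in [9]. Choose $K$ with $\Phi_K=A+BK$ Schur, and let
$$S_K=C^\top C+Q+K^\top RK+\Phi_K^\top S_K\Phi_K .$$
Given $\bar P,\hat P\succeq0$, define $L$ by (2a) and put $S=(1-\mu)\bar P+\mu\hat P$. Let $S^+$ be the same combination of the right sides of (2b) and (2c). The gain $L$ minimises $\mu L^\top RL+\Phi^\top\Sigma\Phi$, and $\Sigma\preceq S$. Comparison with $K$ gives
$$S^+-S_K\preceq\Phi_K^\top(S-S_K)\Phi_K .$$

For $\mu<1$, the right sides of (2b) and (2c) therefore map the compact convex set $\{\bar P,\hat P\succeq0:\ S\preceq S_K\}$ continuously into itself, and a fixed point exists. For $\mu=1$, (2) consists of the standard Riccati equation and a Lyapunov equation. At any solution $S^+=S$, and iterating the last inequality gives $S\preceq S_K$.

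If $\Phi v=\theta v$ with $v\ne0$, then $(1-|\theta|^2)\|v\|_{\hat P}^2=\|v\|_Q^2+\|Lv\|_R^2$. The right side is positive by observability, so $|\theta|<1$. ∎

### B. Proof of Lemma 2

For $\tau>0$, let $P_\tau$ be the stabilising Riccati solution for $(\sqrt\gamma A,\sqrt\gamma B)$ with weights $C^\top C+\tau I$ and $\tau I$. As $\tau\downarrow0$, it decreases to some $P_0\succeq0$. Exchanging the infima over $\tau$ and $u$ in the Bellman equation gives
$$\|x\|_{P_0}^2=\|Cx\|^2+\gamma\min_u\|Ax+Bu\|_{P_0}^2 .$$
From any state in $\ker P_0$, some input therefore keeps the state in $\ker P_0\subseteq\ker C$.

If $P_0Bv=0$ with $v\neq0$, an input sequence beginning with $v$ would produce zero output from the zero state. This contradicts Assumption 2, so $\Gamma_0\succ0$. The optimal gains for $P_\tau$ then converge to a gain $L_0$. Both (4) and the bound on $\rho(\Phi_0)$ follow by continuity. ∎

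### C. Proof of Lemma 3

Let $\mathcal N=\ker X\cap\ker Z$. By (7a), $G$ vanishes on $\mathcal N$ and $\Phi\mathcal N\subseteq\mathcal N$. Thus $F$ agrees with $\Phi$ on $\mathcal N$, and $\rho(\Phi)\le1$ implies $\mathcal N\subseteq\mathcal V$. If $\mathcal N=\mathbb R^n$, the proof is complete.

Otherwise pass to $\mathbb R^n/\mathcal N$. There (7) and (8) still hold, $(F,B)$ is controllable, and $0\prec\Pi\preceq X+Z$. By (8), $F$ and $\Phi$ are invertible and
$$F(X+Z)^{-1}F^\top=\Pi^{-1}+BB^\top\succeq(X+Z)^{-1}+BB^\top .$$
If $y^*F=\zeta y^*$ with $y\ne0$, it follows that
$$(|\zeta|^2-1)\,y^*(X+Z)^{-1}y\ge\|B^\top y\|^2>0 .$$
All eigenvalues of $F$ on the quotient therefore have modulus greater than one, so $\mathcal N=\mathcal V$. It remains to show that $X$ and $Z$ are each positive definite there.

Suppose that $\ker X\ne\{0\}$. This subspace is $\Phi$-invariant, so there is a complex $v\neq0$ with $Xv=0$, $\Phi v=\theta v$ and $|\theta|\le1$. Then $Zv\ne0$, and (8) gives $Zv=\gamma\theta F^\top Zv$. Hence $F$ has an eigenvalue of modulus at least $1/\gamma$, contradicting $\rho(F)\le\gamma^{-1/2}$. Thus $X\succ0$, and every eigenvalue of $\Phi$ on the quotient has modulus one.

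Finally, $\ker Z$ is $\Phi$-invariant and contained in $\ker G$, so $\Phi=F$ on it. These matrices have no common eigenvalue, which forces $Z\succ0$. ∎

### D. Proof of Lemma 5

Consider two solutions, indexed by $i=1,2$, and put
$$\Delta=\Pi_1-\Pi_2,\qquad E=X_1-X_2,\qquad H_i=B\Gamma_i^{-1}B^\top,\qquad \Gamma_i=I+B^\top\Pi_iB .$$
Equip the real square matrices with the inner product $\langle W,N\rangle=\operatorname{tr}(X_1^{-1}WX_2^{-1}N^\top)$ and its norm. By (7a), the operator $\mathcal UW=\Phi_1^\top W\Phi_2$ is an isometry.

*An identity for the difference.* From (8),
$$(X_1+Z_1)-(X_2+Z_2)=\Phi_1^\top\Pi_1F-F^\top\Pi_2\Phi_2=\mathcal U\Delta .$$
Since $\Pi_i-\gamma(X_i+Z_i)=(1-\gamma)X_i$, this gives
$$(I-\gamma\mathcal U)\Delta=(1-\gamma)E. \tag{18}$$
The first equation in (8) gives $\Phi_1-\Phi_2=-H_1\Delta\Phi_2=-H_2\Delta\Phi_1$. Therefore, with $W_1=X_1H_1\Delta$ and $W_2=\Delta H_2X_2$,
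$$(I-\mathcal U)E=\Phi_1^\top X_1(\Phi_1-\Phi_2)+(\Phi_1-\Phi_2)^\top X_2\Phi_2=-\mathcal U(W_1+W_2).$$
Combining this with (18) yields
$$(1-\gamma)(W_1+W_2)=(I-\gamma\mathcal U)(I-\mathcal U^{-1})\Delta. \tag{19}$$

Let $\sigma_i=\langle W_i,\Delta\rangle$ and $N_i=(I-\gamma\mathcal U)^{-1}W_i$. The inner product of the right side of (19) with $\Delta$ is $\frac{1+\gamma}2\|(I-\mathcal U^{-1})\Delta\|^2$. Equation (19) also gives $(I-\mathcal U^{-1})\Delta=(1-\gamma)(N_1+N_2)$. Hence
$$\sigma_1+\sigma_2=\frac{1-\gamma^2}{2}\|N_1+N_2\|^2\le(1-\gamma^2)\big(\|N_1\|^2+\|N_2\|^2\big). \tag{20}$$

*The reverse inequality.* Choose a complex $X_2$-orthonormal basis $y_j$ with $\Phi_2y_j=\theta_jy_j$ and $|\theta_j|=1$, so that $X_2^{-1}=\sum_jy_jy_j^*$. Put $v_j=\Gamma_1^{-1}B^\top\Delta y_j$. Then
$$\sigma_1=\sum_j\|v_j\|_{\Gamma_1}^2,\qquad (I-\gamma\theta_j\Phi_1^\top)N_1y_j=X_1Bv_j .$$
Since $\Phi_1^\top X_1=X_1\Phi_1^{-1}$, we have $N_1y_j=X_1(I-\gamma\theta_j\Phi_1^{-1})^{-1}Bv_j$. For the $X_1$ inner product, the inverse in this expression is normal, with adjoint $(I-\gamma\bar\theta_j\Phi_1)^{-1}$. Consequently
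$$\|N_1\|^2=\sum_j\|N_1y_j\|_{X_1^{-1}}^2=\sum_j\big\|(I-\gamma\bar\theta_j\Phi_1)^{-1}Bv_j\big\|_{X_1}^2 .$$

Apply (9) to each term, with $T=0$ and $z=\gamma\bar\theta_j$. Because $|z|^2<\gamma$ and $Z_1\succ0$, the last two terms in (9) are nonnegative, and they both vanish only if $v_j=0$. Thus
$$(1-\gamma^2)\|N_1\|^2\le\sigma_1,$$
with strict inequality unless $B^\top\Delta=0$. Transposing and exchanging the indices gives $(1-\gamma^2)\|N_2\|^2\le\sigma_2$.

Comparison with (20) forces $B^\top\Delta=0$. Then $\Phi_1=\Phi_2=:\Phi$ and $W_1=W_2=0$, so (19) gives $\Delta=\Phi^\top\Delta\Phi$. It follows that $\Delta\Phi^kB=(\Phi^\top)^{-k}\Delta B=0$ for all $k\geq0$, and controllability implies $\Delta=0$. By (18), $E=0$, so the two solutions coincide. ∎

### E. Proof of Theorem 9

Let $r=\sqrt\gamma$. Since $\Lambda=1+\gamma B^\top ZB=\kappa-\sum_j\nu_j$, averaging (13) gives
$$\Lambda=\frac1{2\pi}\int_0^{2\pi}f(\mathrm e^{it}/r)\,dt .$$
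It suffices to show that $f(\mathrm e^{it}/r)\,\mathrm e^{-g(t)}\in[\frac12,5]$ for almost every $t$.

*Bounds inside the unit disc.* For $|s|<1$, define
$$w(s)=\sum_j\nu_j\frac{1-|s|^2}{|1-\bar\theta_js|^2}\ge0 .$$
Identity (9) with $z=\bar s$ gives $w(s)\le\kappa$ for $|s|\le r$. By (14),
$$\operatorname{Re}f(s)=\kappa+\tfrac12w(s)-\tfrac12w(\gamma s)\ge\kappa/2,\qquad |s|<1. \tag{21}$$
For $|s|=r$, (14) and the Cauchy–Schwarz inequality give
$$|f(s)-\kappa|\le(1-\gamma)\,r\sqrt{\frac{w(s)}{1-\gamma}\cdot\frac{w(\gamma s)}{1-\gamma^3}}\le\kappa\sqrt{\frac{\gamma}{1+\gamma+\gamma^2}}\le\frac{\kappa}{\sqrt3}. \tag{22}$$

*Elimination of the poles.* We use the Fourier series argument by which the density of Bethe roots is computed in [12], [13]. Since $f(0)=\kappa$, (11) gives $h(s):=\log|f(s)/\kappa|=\operatorname{Re}\sum_{\ell\ge1}c_\ell s^\ell$ for $|s|<1$, where
$$\ell c_\ell=(1+\gamma^\ell)\sum_j\bar\theta_j^{\,\ell}-\sum_k\big(\zeta_k^{-\ell}+\gamma^\ell\bar\zeta_k^{\,\ell}\big).$$
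The boundary values of $h$ have only logarithmic singularities and have the corresponding Fourier series. We also have
$$\log f(\mathrm e^{it}/r)=2\operatorname{Re}\sum_{\ell\ge1}\frac{r^\ell\mathrm e^{i\ell t}}{\ell}\Big(\sum_j\bar\theta_j^{\,\ell}-\sum_k\bar\zeta_k^{\,\ell}\Big).$$
Eliminating $\sum_j\bar\theta_j^{\,\ell}$ and using $2r^\ell/(1+\gamma^\ell)=1/\cosh(\ell\eta)$ yields
$$\log f(\mathrm e^{it}/r)=g(t)+(\chi*h)(t),\qquad \chi(t)=\sum_{\ell\in\mathbb Z}\frac{\mathrm e^{i\ell t}}{\cosh(\ell\eta)}. \tag{23}$$
Here convolution is on the unit circle, with measure $dt/2\pi$.

*The error term.* The kernel $\chi$ has mean one, and Poisson summation gives
$$\chi(t)=\frac\pi\eta\sum_{j\in\mathbb Z}\operatorname{sech}\frac{\pi(t-2\pi j)}{2\eta}>0 .$$
Let $\mathcal P_r(t)=\sum_{\ell\in\mathbb Z}r^{|\ell|}\mathrm e^{i\ell t}$ be the Poisson kernel. Comparing Fourier coefficients shows that $\chi+\chi*\mathcal P_\gamma=2\mathcal P_r$, so $\chi\le2\mathcal P_r$.

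By (21), $h+\log2\ge0$ on the unit circle. Together with (22), this gives
$$0\le(\chi*h)(t)+\log2\le2\big(h(r\mathrm e^{it})+\log2\big)\le2\log\big(2+2/\sqrt3\big).$$
Therefore $\frac12\le\mathrm e^{\chi*h}\le2(1+1/\sqrt3)^2<5$, and the theorem follows from (23). ∎
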